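# Optimal Swap Regret Exponents for Convex Losses via One-Way Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner plays points of a convex body in $\mathbb R^d$ for $T$ rounds against convex Lipschitz losses. Its *swap regret* is the amount it would have saved by replacing each point it played with the best substitute for that point in hindsight. For linear losses, swap regret $\tilde O(T^{(d+1)/(d+3)})$ is achievable, and on an interval convex losses were recently shown to be essentially no harder. For $d\ge2$, however, the best known bound for convex losses has been $\tilde O(T^{(d+1)/(d+2)})$, which makes no use of convexity.

We show that the minimax swap regret is $T^{d/(d+1)\pm o(1)}$ for every convex body in every fixed dimension. Convex losses are therefore polynomially harder than linear ones as soon as $d\ge2$. For smooth convex losses, we show that the rate is $T^{(d+1)/(d+3)\pm o(1)}$. The lower bounds hold for an oblivious adversary. They rest on a family of convex functions, which we call a *one-way tree*, that keeps the learner from cancelling its past regret. The upper bounds come from a multi-scale discretization by hyperplane slices.

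## 1 Introduction

Our subject is online convex optimization under the swap regret benchmark. In each of $T$ rounds, a learner picks a point $x_t$ of a convex body $K\subset\mathbb R^d$ and then observes a convex loss $f_t$. Its performance is measured by
$$
\sup_{\pi:K\to K}\ \sum_{t=1}^T\big(f_t(x_t)-f_t(\pi(x_t))\big), \tag{1}
$$
where $\pi$ ranges over all maps. External regret is the special case in which $\pi$ must be constant.

The stronger benchmark has well-known uses. Players with vanishing average swap regret converge to correlated equilibrium [FV97, BM07], and swap regret under the squared loss is the $\ell_2$ calibration error [FKO+25].

For external regret, convex losses reduce to linear ones: replace $f_t$ by its tangent at $x_t$. The reduction does not carry over to swap regret, because the learner has to randomize and the tangent depends on the point drawn. Fishelson, Kleinberg, Okoroafor, Paes Leme, Schneider and Teng [FKO+25] obtained swap regret $\tilde O(T^{(d+1)/(d+3)})$ for linear losses. For convex losses they had only their bound $\tilde O(T^{(d+1)/(d+2)})$ for arbitrary Lipschitz functions, which comes from running the Blum–Mansour algorithm [BM07] on a net. They asked whether convex losses on an interval admit the rate $\tilde O(\sqrt T)$ of linear losses. Hu, Schneider and Wu [HSW26] proved that they do.

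To our knowledge, the optimal exponent has remained open in every dimension $d\ge2$. It was not known whether convexity helps at all there, or whether convex losses are any harder than linear ones.

### 1.1 The Learning Setting

A *convex body* is a compact convex set with nonempty interior. We write $|\cdot|$ for the Euclidean norm and call a function *$L$-smooth* if its gradient is $L$-Lipschitz. Let $\mathcal F_1$ be the class of convex $1$-Lipschitz functions on $K$, and let $\mathcal F_2\subset\mathcal F_1$ consist of those that are also $1$-smooth.

In round $t$, the learner chooses a finitely supported distribution $p_t$ on $K$, possibly at random. The adversary simultaneously chooses $f_t\in\mathcal F_q$. Both choices are then revealed. We define
$$
\mathrm{SwapReg}=\sup_{\pi:K\to K}\ \sum_{t=1}^T\sum_x p_t(x)\big(f_t(x)-f_t(\pi(x))\big).
$$
A learner that plays random point masses incurs (1). A deterministic learner incurs the *full swap regret* of [FKO+25]. Our bounds cover both conventions. The dimension and the body are fixed throughout, and constants may depend on them.

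### 1.2 Obstacles to a Matching Lower Bound

Write $x=(y,s)$ with $y\in\mathbb R^{d-1}$, and consider the losses $|y-o_t|+\sigma_ts$. Here the $\sigma_t$ are fair random signs, and $o_t$ spends $T/N$ rounds at each of the $N\approx\varepsilon^{-(d-1)}$ points of an $\varepsilon$-grid. A learner that tracks $o_t$ faces $N$ separate coin-guessing problems and has swap regret about $\sqrt{NT}$. If failing to track $o_t$ cost $\varepsilon$ per round, balancing $\sqrt{NT}$ against $\varepsilon T$ would give $T^{d/(d+1)}$.

However, a learner can have large loss and small swap regret.

**Example 1 (Pooling).** Suppose the sequence $(o_t)$ is known. The learner plays one minimizer of $\sum_t|y-o_t|$ in all rounds, with $s=0$. Its swap regret equals its external regret, which is $O(\sqrt T)$ in expectation.

The adversary can respond by stopping at an unpredictable time. That alone is not enough.

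**Example 2 (Cancellation).** Let $d=2$ and let $o_t$ move from left to right. The learner picks a point $y$ well ahead of $o_t$ and plays it until $o_t$ has been to its right as often as to its left. Now $y$ is a median of those rounds, so changing $y$ gains nothing. The learner repeats this with a new point. Whenever the game stops, only the last point is out of balance.

To expose many unbalanced points, the adversary has to abandon many parts of its schedule and carry on with the rest. But the remaining rounds are exactly what the learner needs in order to restore the balance.

### 1.3 Our Results

Define
$$
\alpha_q=\frac{d-1+q}{d-1+2q},\qquad\text{so that}\qquad \alpha_1=\frac d{d+1},\quad \alpha_2=\frac{d+1}{d+3}.
$$

**Theorem 1.** Let $d\ge1$, let $K\subset\mathbb R^d$ be a convex body, and let $q\in\{1,2\}$ and $\gamma>0$. For all sufficiently large $T$, there is a distribution over sequences of $T$ losses in $\mathcal F_q$ on which every learner has $\mathbb E[\mathrm{SwapReg}]\ge T^{\alpha_q-\gamma}$.

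**Theorem 2.** For the same $d$, $K$ and $q$, some learner that plays random point masses has $\mathbb E[\mathrm{SwapReg}]=O(T^{\alpha_q}\log T)$ against every adaptive adversary with losses in $\mathcal F_q$. Some deterministic learner that plays distributions satisfies the same bound on every such sequence.

Thus the number of rounds needed to reach average swap regret $\varepsilon$ is $\varepsilon^{-(d+1)\pm o(1)}$ for convex losses and $\varepsilon^{-(d+3)/2\pm o(1)}$ for smooth convex losses. In the plane, the two regret exponents are $2/3$ and $3/5$. Since $\alpha_1>\alpha_2$ for $d\ge2$, the interval is the only case in which convex and linear losses have the same exponent.

**One-way gradients.** Our adversary traverses a tree of losses and skips subtrees at random. The losses are built so that, at any given point, the gradients still to come point in a direction determined by the level of the tree they come from. These directions rotate monotonically with the level. A learner that counts on one level for a cancellation therefore cannot fall back on shallower levels when that level is skipped.

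**Slicing.** An action needs a large regret allowance only if it is played when the set of near-minimizers is long. A long convex set must cross one of a few axis-parallel hyperplanes. Placing the expensive actions on these hyperplanes saves one dimension.

### 1.4 Related Work

The closest papers are [FKO+25] and [HSW26]. Besides the bounds quoted above, the former proves $\tilde O(T^{(d+2)/(d+4)})$ for smooth losses and $\tilde O(T^{d/(d+1)})$ for strongly convex losses. Theorem 2 improves the first bound under convexity and removes the need for strong convexity in the second. The idea of using several discretization scales at once is due to [HSW26], whose rate we recover when $d=1$. Our learner uses a standard potential argument in the style of Blackwell [Bla56, CL06], and its nets use the projection device of Dudley [Dud74] and Bronshtein and Ivanov [BI75].

For $n$ unstructured actions and long horizons, the minimax swap regret is $\tilde\Theta(\sqrt{nT})$ [BM07, Ito20]. Dagan, Daskalakis, Fishelson and Golowich [DDFG24] and Peng and Rubinstein [PR24] proved lower bounds for very large action sets using randomized traversals of a tree, a template that we follow. Those instances, and their embeddings in [DFG+24, FGMS25], need a dimension that grows with the horizon. Any lower bound based on linear or quadratic losses is limited to the exponent $\alpha_2$.

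We use two devices from the calibration lower bound of Qiao and Valiant [QV21]. *Early stopping* turns an intermediate error into a final one. *Sidestepping* chooses later outcomes so that they cannot undo an error. We apply both to vector-valued errors, at every level of a tree.

Other recent work studies restricted classes of swaps [AFF+26] and forecasts that give low swap regret to downstream agents [RDK+26].

### 1.5 Organization of the Paper

Section 2 defines one-way trees and derives Theorem 1 from a reduction theorem. Section 3 explains the proofs informally, and Section 4 lists open questions. Section 5 proves the reduction theorem and Section 6 proves Theorem 2. The appendices contain the deferred proofs.

## 2 Detour: One-Way Trees

Let $d\ge2$ and $m=d-1$, and write points as $x=(y,s)\in\mathbb R^m\times\mathbb R$. Fix integers $H\ge1$ and $k\ge2$, and put $h=mH$.

Consider the complete $k$-ary tree of depth $h$. The children of each node are numbered $1,\dots,k$, which orders the $N=k^h$ leaves. We write $v_l$ for the ancestor of $v$ at depth $l$, and we count a node as lying below itself. A node of depth $jm$ is a *checkpoint of stage $j$*. For a checkpoint $u$ of stage $j\ge1$, let $u^+$ be its ancestor of stage $j-1$.

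**Definition 3.** A *one-way tree* with margin $\kappa\in(0,1]$ and integer radius $r\ge1$ consists of:

- a box $B_v\subseteq[-r,r]^m\times[-2,2]$ for each checkpoint $v$, where $B_u\subseteq B_{u^+}$ and boxes of the same stage are disjoint;
- a convex, $2$-Lipschitz, $2$-smooth function $\varphi_z:\mathbb R^d\to\mathbb R$ for each leaf $z$;
- unit vectors $w_1,\dots,w_h$.

These must have four properties.

**(P1)** Let $v$ be a checkpoint, let $x\in B_v$, and let $z$ be a leaf below a later sibling of $v_i$. Then $\langle w_i,\nabla\varphi_z(x)\rangle\le-\kappa$, and $\langle w_l,\nabla\varphi_z(x)\rangle\ge0$ for all $l>i$.

**(P2)** For each non-root checkpoint $u$, the set $B_{u^+}\setminus B_u$ is partitioned into $2d$ Borel sets, called the *pieces of $u$*. Each piece has a unit vector $w$ with $\langle w,\nabla\varphi_z(x)\rangle\ge\kappa$ for all $x$ in the piece and all leaves $z$ below $u$.

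**(P3)** There is a continuous map $\pi_0:\mathbb R^d\to B_{\rm root}$ with $\varphi_z(\pi_0(x))\le\varphi_z(x)-\kappa$ for all leaves $z$ and all $x\notin B_{\rm root}$.

**(P4)** If $z$ is a leaf and $(y,s)\in B_z$, then $\varphi_z(y,\pm1)\le\varphi_z(y,s)$.

### 2.1 Connection to Swap Regret

**Theorem 4.** Fix $d\ge2$, $H\ge1$, $\kappa\in(0,1]$ and $q\in\{1,2\}$. Let $b=2d+1$, and suppose that $K\supseteq[-3,3]^d$. There is $k_0=k_0(d,H,\kappa)$ with the following property. Suppose that $k\ge k_0$ and that a one-way tree with margin $\kappa$ and radius $r$ exists. Then for every $T\ge Nr^{2q}k^{2b}$, some oblivious adversary with losses in $\mathcal F_q$ forces every learner to have
$$
\mathbb E[\mathrm{SwapReg}]\ge\frac{Nr^q}{3k^{2b}}.
$$

### 2.2 Trees of Small Radius

The next lemma, proved in Appendix A, provides trees with $N=\Theta(r^m)$ leaves. It is essential that the margin does not depend on $k$.

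**Lemma 5.** For all $d\ge2$ and $H\ge1$ there is $\kappa>0$ such that, for every $k\ge2$, a one-way tree with margin $\kappa$ and radius $r=3h(6k)^H$ exists.

### 2.3 Proof of Theorem 1

*Proof.* For $d=1$, the losses $\sigma_tx$ with independent fair signs force expected external regret $\Omega(\sqrt T)$, and $\alpha_1=\alpha_2=1/2$.

Let $d\ge2$. Translating and dilating $K$, and rescaling the losses accordingly, changes the regret by a constant factor. So we may assume $K\supseteq[-3,3]^d$.

Fix $H$ and take the trees of Lemma 5. Then $Nr^{2q}k^{2b}$ is a constant multiple of $k^{(m+2q)H+2b}$. Choose the largest $k$ for which this quantity is at most $T$. For large $T$, Theorem 4 gives expected swap regret
$$
\Omega\big(k^{(m+q)H-2b}\big)=\Omega\Big(T^{\frac{(m+q)H-2b}{(m+2q)H+2b}}\Big).
$$
The exponent tends to $\alpha_q$ as $H\to\infty$, so it exceeds $\alpha_q-\gamma$ for some fixed $H$. ∎

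## 3 Overview of the Proofs

### 3.1 A Sketch of the Adversary

At each node, the adversary visits a uniformly random initial segment of the children. At a leaf $z$, it plays $\varphi_z$ for many rounds and adds random linear noise in the coordinate $s$. If the learner mostly stays in the box of the current leaf, each leaf contributes its own coin-guessing regret. The main task is to show that a low-regret learner must stay there.

The losses are smooth, so low swap regret forces the gradients collected on any fixed set of actions to nearly cancel *by the end of the game*. By (P2), the gradients collected on a piece of $u$ during the visit to $u$ do not cancel one another. It remains to rule out cancellation against other rounds.

### 3.2 Why Cancellation Fails

Ignore the noise. Fix a set of actions inside $B_v$, and let $g$ be the expected norm of its final gradient sum. Let $F_l$ be its expected use below the later siblings of $v_l$.

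Those siblings are all skipped with probability at least $1/k$. Used naively, this gives $F_l\lesssim k(g+F_1+\dots+F_{l-1})$. The recursion loses a factor $k^h=N$, which makes it useless.

Property (P1) repairs this. When level $l$ is skipped, every remaining gradient has a nonnegative component along $w_l$. So a positive imbalance in that direction survives to the end, however often the set is played. The recursion becomes
$$
F_l\lesssim kg+F_1+\dots+F_{l-1},
$$
and the factor $k$ is paid only once. The whole proof loses a factor $k^{O(d)}$, which is negligible next to $T\approx k^{(m+2q)H}$ when $H$ is large.

### 3.3 A Sketch of the Learner

Take $q=1$ and a target accuracy $\varepsilon$. If the $\varepsilon$-minimizers of a convex function form a set of diameter $\lambda$, the function grows with slope at least about $\varepsilon/\lambda$ away from that set. This slope pays for a learning rate $\varepsilon/\lambda$, so an action reserved for such functions has overhead $\tilde O(\lambda/\varepsilon)$.

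Such a set crosses a hyperplane from an axis-parallel family of spacing about $\lambda$. Hence $O(\lambda^{-1}\varepsilon^{-(d-1)})$ actions suffice at this scale. Each scale contributes $\tilde O(\varepsilon^{-d})$, and the total regret is $\tilde O(\varepsilon T+\varepsilon^{-d})$.

## 4 Discussion

**The subpolynomial gap.** Our theorems determine the exponents but leave a factor $T^{o(1)}$. The constants in the lower bound deteriorate quickly with the depth of the tree. We do not know whether the true rate is within a polylogarithmic factor of $T^{\alpha_q}$ for $d\ge2$.

**Curvature.** Property (P4) uses losses that are flat in one direction, so our lower bound does not apply to strongly convex losses. Their optimal exponent is not determined here.

**Growing dimension.** We have not optimized the dependence on $d$ or the running time. When $d$ grows with $T$, the algorithms of [DDFG24, PR24] eventually do better than any bound of the form $T^{1-1/(d+1)}$. Locating the transition is an open problem.

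## 5 Proof of Theorem 4

In this section and in Appendix B, $C$ denotes constants that depend only on $d$, $H$ and $\kappa$.

### 5.1 The Adversary

Put $A=r^q$ and $n=A^2k^{2b}$, so that $nN\le T$. We work on the stretched body $K'=\{(ry,s):(y,s)\in K\}$, which contains $[-3r,3r]^m\times[-3,3]$.

> **Algorithm 1 (The adversary).**
> 1. For each internal node $v$, draw $J_v$ uniformly from $\{1,\dots,k\}$. Draw fair signs $\sigma_1,\dots,\sigma_T$. All draws are independent.
> 2. Call the root *visited*, and call the first $J_v$ children of each visited node $v$ visited.
> 3. Spend $n$ rounds at each visited leaf, in order. These rounds are *active*. In an active round $t$ at leaf $z(t)$, play $\ell_t(y,s)=\varphi_{z(t)}(y,s)+A\sigma_ts$.
> 4. Play $\ell_t=0$ in the remaining rounds.

The corresponding loss on $K$ is $f_t(y,s)=\ell_t(ry,s)/(3A)$. It is convex, and its Lipschitz constant is at most $(2r+A)/(3A)\le1$. When $q=2$, its smoothness constant is at most $2r^2/(3A)\le1$. Hence $f_t\in\mathcal F_q$.

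Fix a learner, and regard its distributions $p_t$ as distributions on $K'$. Let $R$ be its expected swap regret for the losses $\ell_t$. It suffices to prove $R\ge NA^2k^{-2b}$.

### 5.2 Classification of Plays

A play $x$ in an active round $t$ is *stray* if $x\notin B_{z(t)}$. The total stray weight is
$$
U=\sum_{t\text{ active}}\big(1-p_t(B_{z(t)})\big).
$$
Every stray play lies either outside $B_{\rm root}$ or in a piece of a checkpoint on the path to $z(t)$.

For a node $u$, let $I(u)$ be the set of rounds spent at leaves below $u$. Let $I(\le u)$ also include the rounds spent at all earlier leaves. These sets are defined whether or not $u$ is visited. For a Borel set $X\subseteq B_{\rm root}$ and a set $I$ of active rounds, define
$$
W_X(I)=\sum_{t\in I}p_t(X),\qquad M_X(I)=\sum_{t\in I}\sigma_tp_t(X),\qquad G_X(I)=\sum_{t\in I}\sum_{x\in X}p_t(x)\nabla\ell_t(x).
$$
We omit $I$ when it consists of all active rounds.

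### 5.3 Auxiliary Lemmas

The following four lemmas are proved in Appendix B. The first bounds the final gradient sums in terms of the regret.

**Lemma 6.** For any fixed finite family $\mathcal X$ of disjoint Borel subsets of $B_{\rm root}$,
$$
\sum_{X\in\mathcal X}\mathbb E|G_X|\le k^{2b}R+NA^2.
$$

The second is the core of the argument. It shows that the sum collected within a subtree cannot be cancelled elsewhere.

**Lemma 7.** If $u$ is a non-root checkpoint and $X\subseteq B_{u^+}$ is a fixed Borel set, then
$$
\mathbb E|G_X(I(u))|\le Ck^{m+2}\big(\mathbb E|G_X|+A^2\big).
$$

The last two show that straying is costly, and that not straying is costly as well.

**Lemma 8.** $\mathbb EU\le Ck^{2m+2}\big(k^{2b}R+NA^2\big)$.

**Lemma 9.** $R\ge2^{-h-1}NA^2k^b-2NA^2-7\,\mathbb EU$.

### 5.4 Putting Everything Together

*Proof of Theorem 4.* Suppose that $R\le NA^2k^{-2b}$. Since $2m+2=b-1$, Lemma 8 gives $\mathbb EU\le2Ck^{b-1}NA^2$. Lemma 9 then yields
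$$
1\ge\frac R{NA^2}\ge2^{-h-1}k^b-2-14Ck^{b-1}.
$$
This is false once $k$ exceeds a constant depending on $d$, $H$ and $\kappa$. For such $k$, the expected swap regret for the losses $f_t$ is $R/(3A)\ge NA/(3k^{2b})$. ∎

## 6 Proof of Theorem 2

### 6.1 Slices and Labels

After rescaling, assume $K\subseteq[0,1]^d$. Let $\rho\le1/2$ be a power of $1/2$, to be chosen later, and put $\varepsilon=\rho^q$.

For $\lambda\in\{\rho,2\rho,4\rho,\dots,1\}$, a *slice of scale $\lambda$* is a nonempty set $P=K\cap V$, where $V$ is a hyperplane $\{x:x_i=c\}$ with $c\in\lambda\mathbb Z$. We also count $K$ itself as a slice of scale $\rho$, with $V=\mathbb R^d$. The *net* of $P$ is the Euclidean projection onto $P$ of the grid $V\cap\rho\mathbb Z^d\cap[-1,2]^d$.

A *label* is a pair $a=(x_a,\lambda)$ with $x_a$ in the net of a slice of scale $\lambda$. Its learning rate is
$$
\eta_a=\frac{\varepsilon}{2\sqrt d\,\lambda}\le\frac12.
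$$
There are $O(\lambda^{-1}\rho^{-(d-1)})$ labels of scale $\lambda$, so
$$
\sum_a\frac1{\eta_a}=O\big(\varepsilon^{-1}\rho^{-(d-1)}\log(1/\rho)\big). \tag{2}
$$

**Lemma 10.** For every $f\in\mathcal F_q$ there is a label $a$ such that
$$
f(x_a)-f(z)+\eta_a|x_a-z|\le5d\varepsilon\qquad\text{for all }z\in K.
$$

*Proof.* Let $x^*$ minimize $f$. Let $S=\{x\in K:f(x)\le f(x^*)+\varepsilon\}$, and let $D$ be the $\ell_\infty$-diameter of $S$.

If $D<\rho$, take $\lambda=\rho$ and $P=K$. Otherwise, let $\lambda$ be the largest scale that is at most $D$. Some coordinate projection of $S$ is a closed interval of length at least $\lambda$, so some slice $P$ of scale $\lambda$ meets $S$. In both cases $S$ has Euclidean diameter at most $2\sqrt d\lambda$, and a minimizer $u$ of $f$ on $P$ belongs to $S$.

We claim that the net of $P$ contains a point $x$ with $|x-u|\le\sqrt d\rho$ and $f(x)\le f(u)+d\varepsilon$. For $q=1$, round $u$ to the grid and project.

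For $q=2$, let $g$ be the component of $\nabla f(u)$ parallel to $V$. By optimality, $u$ is the projection of $u-g$ onto $P$. Take a grid point $u-g+\xi$ with $|\xi|\le\sqrt d\rho$, and let $x$ be its projection. Then $|x-u|\le|\xi|$ and $\langle u-g+\xi-x,\,u-x\rangle\le0$. By smoothness,
$$
f(x)-f(u)\le\langle g,x-u\rangle+|x-u|^2\le\langle\xi,x-u\rangle\le d\rho^2,
$$
which proves the claim.

Let $a=(x,\lambda)$. For every $z\in K$,
$$
\eta_a|z-x^*|\le f(z)-f(x^*)+\varepsilon.
$$
For $z\in S$, this follows from the diameter bound. For $z\notin S$, it follows from convexity, because along the segment from $x^*$ to $z$ the function rises by $\varepsilon$ within distance $2\sqrt d\lambda$.

We also have $\eta_a|x-x^*|\le3\varepsilon/2$ and $f(x)-f(x^*)\le(d+1)\varepsilon$. Adding the three inequalities gives the bound $(d+7/2)\varepsilon\le5d\varepsilon$. ∎

### 6.2 The Learner

Let $Z\subseteq K$ be an $\varepsilon$-net of $K$ of size $O(\varepsilon^{-d})$, and let $\beta=10d\varepsilon$. For a label $a$ and a point $z\in Z$, define
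$$
e_f(a,z)=\frac{f(x_a)-f(z)-\beta}{|x_a-z|+\beta}\in[-1,1].
$$
Since $\eta_a\le1/2$, Lemma 10 gives, for each $f\in\mathcal F_q$, a label $a$ with $e_f(a,z)+\eta_a\le0$ for all $z\in Z$.

> **Algorithm 2 (The learner).** Start with all scores $S(a,z)=0$. In round $t$:
> 1. Set $\omega(a,z)=\exp(\eta_aS(a,z))\big/\big(1+\sum_{z'\in Z}\exp(\eta_aS(a,z'))\big)$.
> 2. Choose a distribution $\mu$ on labels such that, for all $f\in\mathcal F_q$,
> $$\sum_a\mu(a)\sum_z\omega(a,z)\big(e_f(a,z)+\eta_a\big)\le0.$$
> 3. Draw $a_t\sim\mu$ and play $x_{a_t}$. Add $e_{f_t}(a_t,z)$ to $S(a_t,z)$ for each $z\in Z$.

Step 2 is feasible. As $f$ ranges over $\mathcal F_q$, the vectors $\big(\sum_z\omega(a,z)(e_f(a,z)+\eta_a)\big)_a$ form a convex set. Each of them has a nonpositive coordinate, so the set misses the open positive orthant. A separating hyperplane provides $\mu$.

*Proof of Theorem 2.* Consider the potential
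$$
\Phi=\sum_a\frac1{\eta_a}\log\Big(1+\sum_z\exp(\eta_aS(a,z))\Big).
$$
We use $\log(1+u)\le u$, and $\exp(u)\le1+u+u^2$ for $|u|\le1$. They show that round $t$ increases $\Phi$ by at most $\sum_z\omega(a_t,z)(e_{f_t}(a_t,z)+\eta_{a_t})$. Given the past and $f_t$, this has nonpositive expectation by Step 2. Hence
$$
\mathbb E\Phi_T\le\Phi_0=\log(1+|Z|)\sum_a\frac1{\eta_a}.
$$

Rounding the values of a swap map to $Z$ changes its gain by at most $\varepsilon T$. On the rounds with label $a$, swapping to $z\in Z$ gains $\beta$ per round plus $(|x_a-z|+\beta)S(a,z)$, where $S$ is the final score. The $a$-th term of $\Phi_T$ is at least $\max\{0,S(a,z)\}$. Therefore
$$
\mathrm{SwapReg}\le(\varepsilon+\beta)T+(\sqrt d+\beta)\Phi_T.
$$
By (2), the expected swap regret is
$$
O\big(\rho^qT+\rho^{-(d-1+q)}\log^2(1/\rho)\big).
$$
Taking $\rho$ within a factor $2$ of $(\log^2T/T)^{1/(d-1+2q)}$ gives $O(T^{\alpha_q}\log T)$.

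The deterministic learner plays the law of $x_a$ under $\mu$ and adds $\mu(a)e_{f_t}(a,z)$ to every score. The same calculation shows that $\Phi$ never increases, and the same regret bound follows. ∎

## A Deferred Proofs from Section 2

*Proof of Lemma 5.* Let $e_1,\dots,e_d$ be the standard basis. For $0\le j\le H$, set
$$
\theta=\frac1{16dh^3},\qquad\kappa=\theta^{2h+2},\qquad r_j=3h(6k)^{H-j},\qquad\tau_j=\theta^{2jm+1}.
$$
Write each depth $l\ge1$ as $l=(j-1)m+a$ with $1\le a\le m$. We call $j$ its stage and $a$ its coordinate.

**Boxes.** Give each node $v$ a center $o_v\in\mathbb R^m$. The root has center $0$. Suppose $v$ is the $i$-th child of its parent, at a depth with stage $j$ and coordinate $a$. Then $o_v$ is the parent's center with $5ir_j$ added to coordinate $a$.

For a checkpoint $v$ of stage $j$, let
$$
Q_v=o_v+[-r_j,r_j]^m,\qquad B_v=Q_v\times[-1-\tau_j,\,1+\tau_j].
$$
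Each coordinate is shifted once per stage, and $(5k+1)r_j\le r_{j-1}$. So the cubes and the boxes are nested. The spacing $5r_j$ makes the boxes of one stage disjoint. The radius is $r_0$, as required.

**Functions.** For $c>0$, let
$$
\psi_c(t)=\int_0^{|t|}\min\{(u-c)_+,1\}\,du.
$$
This function is convex, $1$-Lipschitz and $1$-smooth. It vanishes on $[-c,c]$ and has slope $\operatorname{sign}(t)$ when $|t|\ge c+1$.

For a node $v$ of depth $l\ge1$, with stage $j$ and coordinate $a$, put
$$
\chi_v(y,s)=\psi_{2r_j}\big(y_a-o_{v,a}+ls\big).
$$
The tilt $ls$ is what distinguishes the levels. For a leaf $z$, define
$$
\varphi_z(y,s)=\psi_1(s)+\sum_{l=1}^h\theta^{2l}\chi_{z_l}(y,s)+\kappa\sum_{a=1}^m\psi_1(y_a-o_{z,a}).
$$
We record three facts.

**(a)** Let $0\le l\le h$. The terms of depth greater than $l$, together with the last sum, have gradient norm at most
$$
(2h^2+m)\,\theta^{2l+2}\le\theta^{2l+1}/2
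$$
everywhere. This holds because $|e_a+ie_d|\le2h$ for $i\le h$. Taking $l=0$ shows that $\varphi_z$ is $2$-Lipschitz. It is also convex, with smoothness constant at most $1+4h^3\theta^2+\kappa\le2$.

**(b)** Let $v$ be a checkpoint, $y\in Q_v$ and $|s|\le2$. Then for every non-root ancestor $v_l$ of $v$, including $v$ itself, both $\chi_{v_l}$ and its gradient vanish at $(y,s)$.

Indeed, let $l$ have stage $j$ and coordinate $a$. The centers of $v_l$ and $v_{jm}$ agree in coordinate $a$, and $y\in Q_{v_{jm}}$. Hence
$$
|y_a-o_{v_l,a}+ls|\le r_j+2h\le2r_j. \tag{3}
$$

**(c)** Let $z$ be a leaf below a checkpoint $u$ of stage $j$. If $|s|\le2$ and $\pm(y_a-o_{u,a})\ge r_j-1$, then $\pm\partial_a\varphi_z(y,s)\ge\kappa$.

Indeed, $Q_z\subseteq Q_u$ gives $|o_{z,a}-o_{u,a}|\le r_j-r_H\le r_j-3$. So $\pm(y_a-o_{z,a})\ge2$, and the last sum contributes exactly $\kappa$ to $\pm\partial_a\varphi_z$. Every $\chi_{z_l}$ that involves $y_a$ is convex in $y_a$ and, by (b), has zero derivative at $y_a=o_{z,a}$. Its contribution is therefore nonnegative.

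**Verification of (P1).** Let
$$
\tilde w_l=e_d-(l-\tfrac12)(e_1+\dots+e_m),\qquad w_l=\tilde w_l/|\tilde w_l|,
$$
and note that $|\tilde w_l|\le dh$. Take $x\in B_v$ and a leaf $z$ below a later sibling of $v_i$. Let depth $i$ have stage $j$ and coordinate $a$. The terms of $\varphi_z$ behave as follows at $x$.

- The terms of depth less than $i$ have zero gradient, by (b).
- By (3), the argument of $\psi_{2r_j}$ in $\chi_{z_i}$ is at most $2r_j-5r_j\le-2r_j-1$. So $\nabla\chi_{z_i}(x)=-(e_a+ie_d)$.
- Since $x\in B_v$ and $v$ has depth at least $i$, we have $|\psi_1'(s)|\le\theta^{2i+1}$.
- The remaining terms are bounded by (a).

Thus $\nabla\varphi_z(x)$ is within $2\theta^{2i+1}$ of $-\theta^{2i}(e_a+ie_d)$. It follows that
$$
\Big|\langle\tilde w_l,\nabla\varphi_z(x)\rangle-\theta^{2i}\big(l-i-\tfrac12\big)\Big|\le2dh\,\theta^{2i+1}\le\theta^{2i}/8.
$$
The inner product is positive for $l>i$ and at most $-\theta^{2i}/4$ for $l=i$. Since $\theta^{2i}/(4dh)\ge\kappa$, this proves (P1).

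**Verification of (P2).** Let $u$ have stage $j\ge1$, and let $(y,s)\in B_{u^+}\setminus B_u$.

If $y\notin Q_u$, classify the point by the first coordinate $a$ with $|y_a-o_{u,a}|>r_j$ and by the sign of $y_a-o_{u,a}$. This gives $2m$ pieces. By (c), the vector $w=\pm e_a$ works for them.

If $y\in Q_u$, then $|s|>1+\tau_j$, and we classify the point by the sign of $s$. By (b), the terms of depth at most $jm$ have zero gradient. By (a),
$$
\operatorname{sign}(s)\,\partial_s\varphi_z\ge\tau_j-\tau_j/2\ge\kappa.
$$
So $w=\pm e_d$ works for these two pieces.

**Verification of (P3).** Let $\pi_0$ first clip $s$ to $[-1-\frac{3\theta}4,\,1+\frac{3\theta}4]$, and then clip each $y_a$ to $[-r_0+1,\,r_0-1]$.

By (a) with $l=0$, we have $\operatorname{sign}(s)\,\partial_s\varphi_z\ge\theta/4$ whenever $|s|\ge1+3\theta/4$. So the first step does not increase $\varphi_z$, and it decreases $\varphi_z$ by at least $\theta^2/16\ge\kappa$ if $|s|>1+\tau_0$.

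By (c) applied to the root, the second step does not increase $\varphi_z$, and it decreases $\varphi_z$ by at least $\kappa$ if some $|y_a|>r_0$.

**Verification of (P4).** Let $(y,s)\in B_z$. By (b), all the $\chi_{z_l}$ vanish at $(y,s)$ and at $(y,\pm1)$. The last sum does not depend on $s$, and $\psi_1(\pm1)=0\le\psi_1(s)$. ∎

## B Deferred Proofs from Section 5

We begin with two elementary tools. Suppose that each $\xi_t\in[-1,1]$ is determined by the variables $J_v$, the learner's internal randomness, and $\sigma_1,\dots,\sigma_{t-1}$. The terms $\sigma_t\xi_t$ are then orthogonal. Hence, for every $\lambda>0$,
$$
A\,\mathbb E\Big|\sum_t\sigma_t\xi_t\Big|\le A\Big(\mathbb E\sum_t|\xi_t|\Big)^{1/2}\le\frac{A^2}\lambda+\lambda\,\mathbb E\sum_t|\xi_t|. \tag{4}
$$

**Lemma 11 (Early stopping).** Let $u$ lie $i$ levels below $v$. Let $P\ge0$ be a function of the transcript of the rounds $I(\le u)$, and let $Y\ge0$ be any random variable. If $P\le Y$ whenever $I(\le u)=I(\le v)$, then $\mathbb EP\le k^i\,\mathbb EY$.

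*Proof.* For a proper ancestor $a$ of $u$, let $c_a$ be the number of its child on the path to $u$. Condition on the signs, the learner's randomness, the values $\min\{J_a,c_a\}$ at these ancestors, and the values $J_a$ at all other nodes. This determines the transcript of $I(\le u)$, and hence $P$.

Conditionally, the events $J_a\le c_a$ are independent, and each has probability at least $1/k$. If they hold at the $i$ nodes from $v$ down to the parent of $u$, then $I(\le u)=I(\le v)$. So the conditional expectation of $Y$ is at least $k^{-i}P$. ∎

*Proof of Lemma 6.* Let $\delta=k^{-2b}$. For each $X\in\mathcal X$ with $G_X\ne0$, translate every point of $X$ by $-\delta G_X/|G_X|$. The translated points lie in $K'$. Each $\ell_t$ is $2$-smooth, so this swap gains at least
$$
\sum_{X\in\mathcal X}\big(\delta|G_X|-\delta^2W_X\big).
$$
Since $\sum_XW_X\le nN$, we obtain $\sum_X\mathbb E|G_X|\le R/\delta+\delta nN=k^{2b}R+NA^2$. ∎

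*Proof of Lemma 7.* Let $v=u^+$, let $L$ be its depth, and put $g=\mathbb E|G_X|$. For $1\le l\le L$, let $I_l$ be the set of rounds spent below the later siblings of $v_l$, and let $F_l=W_X(I_l)$. Split off the noise by writing
$$
G_X(I_l)=D_l+A\,M_X(I_l)\,e_d.
$$
The Lipschitz bound and (P1) give
$$
|D_l|\le2F_l,\qquad\langle w_l,D_l\rangle\le-\kappa F_l,\qquad\langle w_l,D_i\rangle\ge0\quad(i<l). \tag{5}
$$
The active rounds outside $I(\le v_l)$ are exactly those in $I_1,\dots,I_l$. Put $Y=|G_X|+A\sum_{l=1}^L|M_X(I_l)|$. Then
$$
\Big|G_X(I(\le v_l))+\sum_{i=1}^lD_i\Big|\le Y\qquad(0\le l\le L). \tag{6}
$$

*Step 1: later rounds make little use of $X$.* For $1\le l\le L$, let $P_l$ be the positive part of $\langle w_l,G_X(I(\le v_l))\rangle$. If $I(\le v_l)=I(\le v_{l-1})$, then $D_l=0$, and (5) and (6) give $P_l\le Y$. By Lemma 11, $\mathbb EP_l\le k\,\mathbb EY$.

On every outcome, (5) and (6) also give
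$$
\kappa F_l\le-\langle w_l,D_l\rangle\le P_l+Y+2\sum_{i<l}F_i.
$$
Taking expectations,
$$
\kappa\,\mathbb EF_l\le(k+1)\,\mathbb EY+2\sum_{i<l}\mathbb EF_i.
$$
Let $F=\sum_l\mathbb EF_l$. Induction on $l$ yields $F\le C_1k\,\mathbb EY$, where $C_1\ge1$ depends only on $h$ and $\kappa$.

Now apply (4) with $\lambda=1/(2C_1k)$ to each $M_X(I_l)$. This gives
$$
\mathbb EY\le g+2hC_1kA^2+\frac F{2C_1k}\le g+2hC_1kA^2+\frac{\mathbb EY}2.
$$
Therefore $\mathbb EY\le Ck(g+A^2)$ and $F\le Ck^2(g+A^2)$. By (5) and (6),
$$
\mathbb E|G_X(I(\le v_l))|\le\mathbb EY+2F\le Ck^2(g+A^2)\qquad(0\le l\le L). \tag{7}
$$

*Step 2: nodes near the path.* Let $u'$ be any node at most $m$ levels below some $v_l$. Apply Lemma 11 to $|G_X(I(\le u'))|$ and $|G_X(I(\le v_l))|$. Together with (7), it gives
$$
\mathbb E|G_X(I(\le u'))|\le Ck^{m+2}(g+A^2). \tag{8}
$$
In particular, (8) holds for $u$. If no leaf precedes the subtree of $u$, then $I(u)=I(\le u)$ and we are done.

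Otherwise, take the deepest non-root node on the path to $u$ that is not a first child, and let $u'$ be its immediately preceding sibling. Then $I(u)=I(\le u)\setminus I(\le u')$. The node $u'$ is either a child of some $v_l$ or at most $m$ levels below $v$, so (8) applies to it as well. The triangle inequality finishes the proof. ∎

*Proof of Lemma 8.* First consider the swap that applies $\pi_0$ outside $B_{\rm root}$ and fixes all other points. It is chosen in advance, so the noise contributes zero to its expected gain. By (P3), the expected active weight outside $B_{\rm root}$ is at most $R/\kappa$.

Next, let $X$ be a piece of a checkpoint $u$. By (P2),
$$
\kappa W_X(I(u))\le|G_X(I(u))|+A|M_X(I(u))|.
$$
Applying (4) with $\lambda=\kappa/2$, and then Lemma 7, we get
$$
\mathbb EW_X(I(u))\le Ck^{m+2}\big(\mathbb E|G_X|+A^2\big).
$$

There are at most $2dHN$ pieces. Group them by the stage of $u$, the position of $u$ among the $k^m$ checkpoints directly below $u^+$, and the index of the piece. This gives $2dHk^m$ groups. The pieces in one group lie in different boxes of the same stage, so they are disjoint and Lemma 6 applies to them.

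Every stray play inside $B_{\rm root}$ is counted by some $W_X(I(u))$. Therefore
$$
\mathbb EU\le\frac R\kappa+Ck^{m+2}\Big(2dHk^m\big(k^{2b}R+NA^2\big)+2dHNA^2\Big),
$$
which implies the lemma. ∎

*Proof of Lemma 9.* For each leaf $z$, write $M_z=M_{B_z}$. Swap every $(y,s)\in B_z$ to $(y,-\operatorname{sign}M_z)\in K'$, with the convention $\operatorname{sign}0=1$.

Consider first the gain from the functions $\varphi_{z(t)}$. By (P4), it is nonnegative on plays that are not stray. On stray plays it is at least $-6$ per unit of weight, since points move by at most $3$.

The gain from the noise is
$$
A\sum_z|M_z|+A\sum_{t\text{ active}}\sigma_t\sum_z\sum_{(y,s)\in B_z}p_t(y,s)\,s,
$$
and the second term has mean zero. Thus
$$
R\ge A\sum_z\mathbb E|M_z|-6\,\mathbb EU. \tag{9}
$$

We compare $M_z$ with $M_z^*=\sum_{t\in I(z)}\sigma_t$. The expected number of visited leaves is $((k+1)/2)^h\ge2^{-h}N$. By Khintchine's inequality, a sum of $n$ fair signs has expected absolute value at least $\sqrt n/2=Ak^b/2$. Hence
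$$
A\sum_z\mathbb E|M_z^*|\ge2^{-h-1}NA^2k^b.
$$

In every active round,
$$
\sum_z\big|p_t(B_z)-\mathbf 1[z(t)=z]\big|\le2\big(1-p_t(B_{z(t)})\big).
$$
Applying (4) with $\lambda=1/2$ to each leaf and summing, we obtain
$$
A\sum_z\mathbb E|M_z-M_z^*|\le2NA^2+\mathbb EU.
$$
Substituting these two bounds into (9) proves the lemma. ∎
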